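\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\Ad}{\operatorname{Ad}}
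\newcommand{\ad}{\operatorname{ad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\DC}{\mathcal{D}^*}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Affine systems on Lie groups below the outer invariance entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract. }Da Silva computed the outer invariance entropy $\Lambda$ of an affine system on a connected Lie group, for admissible pairs $(K,Q)$ with $K$ of positive Haar measure and $Q$ compact. Under the same hypotheses, we study how far from $Q$ some trajectory must go by time $\tau$ when only $\rme^{R\tau}$ controls are available and $0<R<\Lambda$. Distance is measured in a left invariant Riemannian metric. There is a second threshold $\Lambda_0\leq\Lambda$: the optimal distance has order $\tau$ for $R>\Lambda_0$, and equals $\rme^{\gamma\tau+o(\tau)}$ with an explicit $\gamma>0$ for $R<\Lambda_0$. On a semisimple group with finite center and the metric given by the Killing form, the optimal speed of escape is at least the distance from the hyperbolic part of the drift to an explicit polytope, and at most twice that distance. The lower bound is attained under a controllability condition, and the factor two cannot be reduced.

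\section{Introduction}

The outer invariance entropy of Colonius and Kawan \cite{CK} is the growth rate of the number of controls needed to keep all trajectories from a compact set $K$ within a small distance $\eps$ of a set $Q$ for a long time $\tau$. Da Silva computed it for linear systems on Lie groups in \cite{DS14} and for affine systems in \cite{DS15}. A discrete-time version is due to Colonius, Cossich and Santana \cite{CCS}. By \cite{DS15}, if $K$ has positive Haar measure and $Q$ is compact, the entropy is the sum $\Lambda$ of the positive real parts of the eigenvalues of a derivation $\DC$ attached to the drift. In this paper we keep these hypotheses and find how far $\eps$ can be allowed to grow with $\tau$ before the formula fails, and what happens after that.

Fix a left invariant Riemannian metric, and let $\eps_R(\tau)$ be the least tolerance that $\rme^{R\tau}$ controls can guarantee on $[0,\tau]$. It tends to zero for $R>\Lambda$. Our first result, Theorem \ref{general}, holds on every connected Lie group. It gives a number $\Lambda_0\in[0,\Lambda]$ such that $\eps_R(\tau)$ has order $(\Lambda-R)\tau$ for $\Lambda_0<R<\Lambda$, while
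$$\eps_R(\tau)=\rme^{\gamma\tau+o(\tau)},\qquad \sum_{k_i<\infty}(\lambda_i-k_i\gamma)^+=R,$$
for $0<R<\Lambda_0$. Here the $\lambda_i$ are the positive real parts of the eigenvalues of $\DC$, and the $k_i$ are degrees read off from the Lie algebra. Consequently, Da Silva's formula survives exactly for tolerances $o(\tau)$ when $\Lambda_0<\Lambda$, and exactly for tolerances $\rme^{o(\tau)}$ when $\Lambda_0=\Lambda>0$.

Our second result, Theorem \ref{semisimple}, concerns semisimple groups with finite center and the metric given by the Killing form. Let $H$ be the hyperbolic part of the left invariant component of the drift, conjugated into a closed Weyl chamber. Let $v(R)$ be the distance from $H$ to the polytope of those elements of the Cartan subspace whose entropy is at most $R$. For $0<R<\Lambda$ we prove
$$v(R)\leq\liminf_{\tau\to\infty}\frac{\eps_R(\tau)}{\tau}\leq\limsup_{\tau\to\infty}\frac{\eps_R(\tau)}{\tau}\leq 2v(R).$$
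The limit is $v(R)$ whenever the right invariant part of the system is controllable. Examples with a small control range show that the factor $2$ is optimal on every such noncompact group. Thus the speed of escape depends on the controls, although the entropy does not.

On Euclidean space, shifted sums of eigenvalues are familiar from stabilization and estimation with a prescribed exponential decay, see Nair and Evans \cite{NE}, Colonius \cite{Col} and Liberzon and Mitra \cite{LM}. The abelian case of Theorem \ref{general} is the counterpart for growth, and we do not claim it as new. We know of no earlier treatment of rates below $\Lambda$ on nonabelian groups. The length estimates of Section 3 are a form of the distortion theory of Guivarc'h \cite{Gui}, Osin \cite{Osin} and Cornulier \cite{Cor}, and our flag is modeled on the central series of the nilshadow (see \cite{Bre}). We prove them directly, in a form compatible with $\DC$. In the semisimple case a comparison of volumes does not give the right constant, and we use Harish-Chandra's spherical function instead. The exponent it produces also occurs as the degree of the structure constants of spherical Hecke algebras, see \cite{KLM}.

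The paper is arranged as follows. Section 2 recalls affine systems and defines $\eps_R(\tau)$. Section 3 introduces the degrees $k_i$ and relates them to the metric. Section 4 proves the upper and lower bounds on an arbitrary connected group. Section 5 treats semisimple groups.

\section{Preliminaries}

In this section we fix the notation and the standing hypotheses. The letter $C$ denotes positive constants that may change from line to line, and $s^+=\max\{s,0\}$.

\subsection{Affine Systems}

Let $G$ be a connected Lie group of dimension $n$, with Lie algebra $\fg$ and left Haar measure $\vol$. An inner product on $\fg$ defines a left invariant Riemannian distance $d$. We put $|g|=d(e,g)$, so that $|gh|\leq|g|+|h|$ and $|g^{-1}|=|g|$.

An {\bf affine system} is a control system
\begin{equation}\label{system}
\dot g(t)=F(g(t))+\sum_{j=1}^m u_j(t)X_j(g(t)),\qquad u\in\UC,
\end{equation}
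where $F=\mathcal{X}^*+Y$, the fields $Y,X_1,\dots,X_m$ are right invariant, and the flow $\psi_t$ of $\mathcal{X}^*$ consists of automorphisms of $G$. The set $\UC$ consists of the measurable functions with values in a compact convex neighborhood $\Omega$ of $0$ in $\R^m$. We have $(d\psi_t)_e=\rme^{t\DC}$ for a derivation $\DC$. By Proposition 3.4 and equation (4) of \cite{DS15}, the solutions satisfy $\phi(t,g,u)=\phi(t,e,u)\psi_t(g)$. Hence
\begin{equation}\label{distance}
d(\phi(t,g,u),\phi(t,g',u))=|\psi_t(g^{-1}g')|.
\end{equation}

For $\lambda\in\R$ let $\fg_\lambda\subset\fg$ be the sum of the generalized eigenspaces of $\DC$ for the eigenvalues with real part $\lambda$. Since $[\fg_\lambda,\fg_\mu]\subset\fg_{\lambda+\mu}$, the map $\SC$ that acts on $\fg_\lambda$ as multiplication by $\lambda$ is a derivation. It commutes with $\DC$, and
\begin{equation}\label{polynomial}
\|\rme^{t(\DC-\SC)}\|\leq C(1+|t|)^n.
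\end{equation}
We write
$$\fg^+=\bigoplus_{\lambda>0}\fg_\lambda,\qquad \fg^{-,0}=\bigoplus_{\lambda\leq0}\fg_\lambda,\qquad \Lambda=\sum_{\lambda>0}\lambda\dim\fg_\lambda.$$
The subalgebra $\fg^+$ is nilpotent. Its Baker--Campbell--Hausdorff product $*$ makes it a group with Lebesgue measure as Haar measure.

\subsection{Spanning Sets with Large Tolerance}

A pair $(K,Q)$ is {\bf admissible} if $K$ is compact and each $g\in K$ has a control $u$ with $\phi(t,g,u)\in Q$ for all $t\geq0$. A set $S\subset\UC$ is {\bf $(\tau,\eps)$-spanning} if each $g\in K$ has a control $u\in S$ with $d(\phi(t,g,u),Q)<\eps$ for all $t\in[0,\tau]$. Let $\rinv(\tau,\eps)$ be the least cardinality of such a set.

{\it Throughout the paper, $(K,Q)$ is admissible, $\vol(K)>0$, $Q$ is compact and $\Lambda>0$.} Theorem 4.2 of \cite{DS15} states that
\begin{equation}\label{dasilva}
\lim_{\eps\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\eps)=\Lambda.
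\end{equation}

\begin{definition}
The {\bf optimal tolerance} at rate $R>0$ is
$$\eps_R(\tau):=\inf\{\eps>0;\ \rinv(\tau,\eps)\leq\rme^{R\tau}\}.$$
\end{definition}

By (\ref{dasilva}), $\eps_R(\tau)\to0$ when $R>\Lambda$. A deterministic controller that can receive at most $\rme^{R\tau}$ different messages by time $\tau$ produces at most that many controls. So lower bounds for $\eps_R(\tau)$ apply to every such controller. Our upper bounds, like the entropy itself, refer to open-loop controls.

\section{The Unstable Subalgebra}

In this section we attach a degree to each unstable direction and show that it governs the length of the corresponding elements of $G$.

\subsection{An Invariant Flag}

A real Lie algebra is of {\bf imaginary type} if every $\ad(W)$ has purely imaginary spectrum. We use two standard facts (see \cite{Jac}). Every derivation maps the radical into the nilradical. If $\fk$ is a linear Lie algebra with radical $\fr$, then $[\fk,\fr]$ consists of nilpotent maps, and it vanishes when $\fk$ acts irreducibly.

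\begin{lemma}\label{imaginary}
Let $\fh$ be a Lie algebra with a derivation $\SC$ that is diagonalizable over $\R$. Assume that $\ad(W)$ has imaginary spectrum for all $W\in\ker\SC$. Then $\fh$ is of imaginary type and $\SC\fh$ lies in its nilradical.
\end{lemma}

\begin{proof}
Let $\fr$ be the radical. On $\fh/\fr$ we have $\SC=\ad(\bar W)$ for some $\bar W$, and $\SC\bar W=0$. So $\bar W$ lifts to $\ker\SC$. The spectrum of $\SC$ on $\fh/\fr$ is then both real and imaginary, which gives $\SC\fh\subset\fr$. Therefore $\SC\fh=\SC^2\fh\subset\SC\fr$ lies in the nilradical. Now $\fh=\ker\SC+\SC\fh$, and the nilradical acts as zero on the composition factors of the adjoint representation. Hence every $\ad(W)$ has imaginary spectrum.
\end{proof}

For $\fh$ as in the lemma, let $N_W$ be the nilpotent part of $\ad(W)$ in its Jordan decomposition. Let $\fm_1(\fh)$ be the ideal generated by $\SC\fh$, which is nilpotent, and put
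$$\fm_{j+1}(\fh):=\operatorname{span}\{N_WV;\ W\in\fh,\ V\in\fm_j(\fh)\}.$$
An automorphism that preserves $\fm_1(\fh)$ preserves all the $\fm_j(\fh)$. In particular they are $\SC$-invariant ideals. They decrease, because $N_W$ is a polynomial in $\ad(W)$. Jordan decompositions pass to quotients, so a surjective homomorphism $\fh\to\fh'$ that intertwines the derivations maps $\fm_j(\fh)$ onto $\fm_j(\fh')$.

\begin{lemma}\label{skew}
We have $\fm_j(\fh)=0$ for large $j$. Each $\fm_j(\fh)/\fm_{j+1}(\fh)$ has an inner product for which $\fh$ acts by skew-symmetric maps.
\end{lemma}

\begin{proof}
Let $E$ be either $\fm_j(\fh)/\fm_{j+1}(\fh)$ or an irreducible quotient of $\fm_j(\fh)$. Let $\fk$ be the image of $\fh$ in $\mathfrak{gl}(E)$ and $\fr$ the radical of $\fk$. In the first case all elements of $\fk$ are semisimple, so in both cases $[\fk,\fr]=0$. Thus $\fk$ is the sum of its center and a semisimple algebra. The latter is of imaginary type, hence compact. The central elements have imaginary spectrum and are semisimple, by Schur's lemma in the second case. So $\fk$ generates a relatively compact group and preserves an inner product.

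The first case gives the second assertion. The second case shows that every $N_W$ vanishes on an irreducible quotient of $\fm_j(\fh)$. Hence $\fm_{j+1}(\fh)\neq\fm_j(\fh)$ unless $\fm_j(\fh)=0$.
\end{proof}

Subalgebras and products of algebras of imaginary type are of imaginary type. So there is a smallest ideal $\fe\subset\fg$ such that $\fq=\fg/\fe$ is of imaginary type, and it is invariant under all automorphisms. Define
$$\ff_j:=\{X\in\fg^+;\ X+\fe\in\fm_j(\fq)\},\qquad \ff_\infty:=\fg^+\cap\fe.$$
These spaces are invariant under $\DC$ and $\SC$. They decrease from $\ff_1=\fg^+$, and $\ff_j=\ff_\infty$ for large $j$. Choose a basis $V_1,\dots,V_p$ of $\fg^+$ with $\SC V_i=\lambda_iV_i$, such that each $\ff_j$ is spanned by some of the $V_i$.

\begin{definition}
The {\bf degree} $k_i\in\{1,2,\dots,\infty\}$ is the largest $j$ with $V_i\in\ff_j$. We put
$$\Lambda_0:=\sum_{k_i<\infty}\lambda_i.$$
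\end{definition}

Thus $\Lambda_0$ is the sum of the positive real parts of the eigenvalues of $\DC$ on $\fg/\fe$. If $\fg$ is semisimple then $\Lambda_0=0$. If $\fg$ is nilpotent then $\Lambda_0=\Lambda$, and the Jacobi identity shows that the $\ff_j$ are the intersections of $\fg^+$ with the terms of the lower central series.

\subsection{Length Estimates}

For $X\in\fg$ put $\ell(X):=\max_{|s|\leq1}|\exp sX|$. The following properties are immediate:
\begin{gather}
\ell(X)\leq\|X\|,\qquad \ell(sX)\leq\ell(X)\ \mbox{ if }|s|\leq1,\qquad \ell(sX)\leq(1+|s|)\ell(X),\label{scale}\\
\ell(\Ad(g)X)\leq\ell(X)+2|g|.\label{conjugate}
\end{gather}

\begin{lemma}\label{words}
There is $C$ such that, whenever $X,Y\in\fg$ generate a nilpotent subalgebra, both $\ell(X+Y)$ and $\ell([X,Y])$ are at most $C(\ell(X)+\ell(Y))$.
\end{lemma}

\begin{proof}
Every element of the rational Malcev completion of the free nilpotent group of class $n$ on two generators has a positive power in that group (see Chapter 6 of \cite{Segal}). So there is an integer $M\geq1$, depending only on $n$, such that $\exp M(X+Y)$ and $\exp M[X,Y]$ are given by fixed words in $\exp X$ and $\exp Y$. For $|s|\leq1$, apply the first word to $(sX/M,sY/M)$ and the second to $(sX/M,Y)$.
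\end{proof}

For $s\geq1$ write $\omega_j(s)=s^{1/j}$ if $j<\infty$, and $\omega_\infty(s)=1+\ln s$.

\begin{proposition}\label{short}
For each $j\in\{1,2,\dots,\infty\}$ there is $C$ such that $\ell(X)\leq C\omega_j(s)$ whenever $X\in\ff_j$, $s\geq1$ and $\|X\|\leq s$.
\end{proposition}

\begin{proof}
By (\ref{scale}) and Lemma \ref{words}, it is enough to prove $\ell(sV)=O(\omega_j(s))$ for all $V$ in a set that spans $\ff_j$.

{\it The case $j=\infty$.} For $W\in\fg_0$, let $E_a(W)\subset\fg$ be the sum of the generalized eigenspaces of $\ad(W)$ with real part $a$. These spaces grade $\fg$ and are $\SC$-invariant. Hence
$$\fe_W:=\sum_{a\neq0}\bigl(E_a(W)+[E_a(W),E_{-a}(W)]\bigr)$$
is an $\SC$-invariant ideal, and it is contained in $\fe$. By Lemma \ref{imaginary}, the quotient of $\fg$ by $\sum_{W\in\fg_0}\fe_W$ is of imaginary type. So this sum equals $\fe$, and $\ff_\infty$ is spanned by the spaces $\fe_W\cap\fg^+$.

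If $V\in E_a(W)$ with $a\neq0$, then $\|\Ad(\exp tW)sV\|\leq1$ for some $t$ with $|t|=O(\omega_\infty(s))$. So $\ell(sV)=O(\omega_\infty(s))$ by (\ref{conjugate}). It remains to treat $V=[V',V'']$, where
$$V'\in\fg_\lambda\cap E_a(W),\qquad V''\in\fg_\mu\cap E_{-a}(W),\qquad \lambda+\mu>0,\quad a\neq0.$$
The bidegrees $(\lambda,a)$ and $(\mu,-a)$ lie in a common open half-plane bounded by a line through the origin. Hence $V'$ and $V''$ generate a nilpotent subalgebra, and Lemma \ref{words} gives $\ell(sV)\leq C(\ell(sV')+\ell(V''))=O(\omega_\infty(s))$.

{\it The case $j<\infty$.} Let $\fc$ be a minimal $\SC$-invariant subalgebra with $\fc+\fe=\fg$. For $W\in\fc\cap\fg_0$, the subalgebra $\fc\cap E_0(W)$ has the same two properties, so it equals $\fc$. Thus Lemma \ref{imaginary} applies to $\fc$. The space $\fm_j(\fc)$ is $\SC$-invariant and maps onto $\fm_j(\fq)$. Therefore
$$\ff_j=(\fm_j(\fc)\cap\fg^+)+\ff_\infty.$$
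It now suffices to show that $\ell(r^jV)=O(r)$ for $V\in\fm_j(\fc)$ and $r\geq1$. This is clear for $j=1$. Assume it for $j$, and fix $V\in\fm_j(\fc)$ and $W\in\fc$.

Let $\mathrm{i}\xi_1,\dots,\mathrm{i}\xi_q$ be the distinct eigenvalues of $\ad(W)$ on $\fc$. There is $\delta>0$ such that every interval $[r,r+1]$ contains a number $T$ for which the points $z_a=\rme^{\mathrm{i}T\xi_a}$ are $\delta$-separated. Indeed, the excluded values of $T$ have measure $O(\delta)$. Let $P$ be the polynomial of degree less than $qn$ that has the same Taylor expansion as $\log(z/z_a)$ up to order $n-1$ at each $z_a$. Its coefficients are bounded independently of $r$, and $P(\rme^{T\ad(W)})=TN_W$ on $\fc$. Taking real parts, we get
$$Tr^jN_WV=\sum_{k<qn}c_k\Ad(\exp kTW)(r^jV)$$
with bounded real coefficients $c_k$. By (\ref{conjugate}) and the induction hypothesis, $\ell$ is $O(r)$ on each term. All terms lie in the nilpotent algebra $\fm_1(\fc)$. Lemma \ref{words} and $T\geq r$ give $\ell(r^{j+1}N_WV)=O(r)$. The vectors $N_WV$ span $\fm_{j+1}(\fc)$, so one more use of Lemma \ref{words} completes the induction.
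\end{proof}

We need the opposite inequality only after a change of variables.

\begin{proposition}\label{long}
There is a smooth map $\Psi=\sum_i\Psi_iV_i:\fg^+\to\fg^+$ that fixes $0$, has invertible differential at $0$, commutes with every $\rme^{t\DC}$, and satisfies
$$|\Psi_i(X)|\leq C(1+|\exp X|)^{k_i}\ \mbox{ if }k_i<\infty,\qquad |\Psi_i(X)|\leq\rme^{C(1+|\exp X|)}\ \mbox{ for all }i.$$
\end{proposition}

\begin{proof}
Let $\tilde G$ be the universal cover of $G$, with the lifted metric and flow. Let $\pi$ be its representation on $\fg\oplus\R\SC$ with differential $d\pi(W)(X+s\SC)=[W,X]-s\SC W$. Put $\beta(g)=\pi(g)\SC-\SC\in\fg$. Then $\|\beta(g)\|\leq\rme^{C(1+|g|)}$.

The representation $\pi$ induces one on $(\fm_1(\fq)\oplus\R\SC)/\fm_{j+1}(\fq)$. By Lemma \ref{skew}, its differential is block triangular with $j+1$ skew-symmetric diagonal blocks. Integrate this triangular system along a shortest path from $e$ to $g$. Each step away from the diagonal costs a factor $C(1+|g|)$. Hence the class of $\beta(g)$ in $\fm_1(\fq)/\fm_{j+1}(\fq)$ has norm at most $C(1+|g|)^j$.

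For $X\in\fg^+$ let $x$ be its exponential in $\tilde G$, and set $\Psi(X):=\beta(\psi_1(x)x^{-1})$. For $X'\in\fg^+$ we have
$$\beta(\exp X')=-\sum_{k\geq0}\frac{\ad(X')^k\SC X'}{(k+1)!}\in\fg^+,$$
and $\psi_1(x)x^{-1}=\exp((\rme^{\DC}X)*(-X))$. So $\Psi$ maps $\fg^+$ to itself and commutes with $\rme^{t\DC}$. Its differential at $0$ is $-\SC(\rme^{\DC}-I)$, which is invertible on $\fg^+$.

Let $r$ be the length of $\exp X$ in $G$. There is $z$ in the kernel of $\tilde G\to G$ with $|xz|=r$. This kernel is discrete and invariant under the flow, so $\psi_1(z)=z$. Therefore
$$|\psi_1(x)x^{-1}|=|\psi_1(xz)(xz)^{-1}|\leq Cr.$$
If $k_i<\infty$, the $i$-th coordinate on $\fg^+$ vanishes on $\ff_{k_i+1}$, and $\fg^+/\ff_{k_i+1}$ embeds in $\fm_1(\fq)/\fm_{k_i+1}(\fq)$. The two estimates for $\beta$ now give the claim.
\end{proof}

\section{Upper and Lower Bounds}

We now estimate $\eps_R(\tau)$ on an arbitrary connected Lie group.

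\subsection{Upper Bound}

The upper bound distributes the available rate among the unstable directions.

\begin{proposition}\label{upper}
There is $C$ with the following property. If $0\leq\theta_i\leq\lambda_i$ for all $i$ and $\sum_i\theta_i<R$, then for all large $\tau$
$$\eps_R(\tau)\leq C\sum_{i=1}^p\omega_{k_i}\bigl(\rme^{(\lambda_i-\theta_i)\tau}\bigr).$$
\end{proposition}

\begin{proof}
Choose $\eta>0$ with $\sum_i\theta_i+n\eta<R$. Let $\mathcal{B}$ be the set of products $\exp(\sum_ix_iV_i)\exp X'$ with
$$|x_i|\leq\rme^{-(\theta_i+\eta)\tau},\qquad X'\in\fg^{-,0},\qquad \|X'\|\leq\rme^{-\eta\tau}.$$
For large $\tau$ it lies in the unit ball, and $\vol(\mathcal{B})\geq C^{-1}\rme^{-(\sum\theta_i+n\eta)\tau}$.

By (\ref{polynomial}), for large $\tau$ and $0\leq t\leq\tau$ we have $\|\rme^{t\DC}X'\|\leq1$, and the vector $x_i\rme^{t\DC}V_i\in\ff_{k_i}$ has norm at most $\rme^{(\lambda_i-\theta_i)\tau}$. Proposition \ref{short} and Lemma \ref{words} give
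$$|\psi_t(x)|\leq r:=C\sum_i\omega_{k_i}\bigl(\rme^{(\lambda_i-\theta_i)\tau}\bigr)\qquad\mbox{for }x\in\mathcal{B},\ t\in[0,\tau],$$
where $C$ does not depend on $R$, $\eta$ or the $\theta_i$.

Take a maximal family of disjoint sets $g_1\mathcal{B},\dots,g_M\mathcal{B}$ with $g_k\in K$. They lie in a fixed compact set, so $M\leq\rme^{R\tau}$ for large $\tau$. By maximality, every $g\in K$ satisfies $g_k^{-1}g\in\mathcal{B}\mathcal{B}^{-1}$ for some $k$. By (\ref{distance}), a control that keeps $g_k$ in $Q$ keeps $g$ within distance $2r$ of $Q$ on $[0,\tau]$. Hence $\eps_R(\tau)\leq2r$.
\end{proof}

\subsection{Lower Bound}

For the lower bound we restrict $K$ to a single coset of the unstable subgroup.

\begin{proposition}\label{lower}
There is $C$ such that for all $\tau\geq1$ and $\eps>0$
$$\ln\rinv(\tau,\eps)\geq\sum_{k_i<\infty}\bigl(\lambda_i\tau-k_i\ln(1+\eps)\bigr)^++\sum_{k_i=\infty}(\lambda_i\tau-C\eps)^+-C\ln(2+\tau).$$
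\end{proposition}

\begin{proof}
Let $O$ be an open neighborhood of $0$ in $\fg^+$ that $\Psi$ maps injectively into the unit ball, with Jacobian bounded away from zero. Let $O'$ be a compact neighborhood of $0$ with $(-O')*O'\subset O$. Since $\int_{O'}\vol(K\exp(-X))\,dX>0$, Fubini's theorem gives $g_1\in G$ such that
$$K_1:=\{X\in O';\ g_1\exp X\in K\}$$
has positive Lebesgue measure.

Suppose that $X_0,X\in K_1$ and that one control brings both $g_1\exp X_0$ and $g_1\exp X$ within distance $\eps$ of $Q$ at time $\tau$. By (\ref{distance}), $(-X_0)*X$ lies in
$$E:=\{X'\in O;\ |\exp(\rme^{\tau\DC}X')|\leq2\eps+\operatorname{diam}Q\}.$$
So each control serves a subset of $K_1$ whose measure is at most that of $E$.

For $X'\in E$ write $\rme^{\tau(\DC-\SC)}\Psi(X')=\sum_iy_iV_i$. Then $|y_i|\leq C(1+\tau)^n$ by (\ref{polynomial}). Also $\rme^{\lambda_i\tau}y_i=\Psi_i(\rme^{\tau\DC}X')$, so Proposition \ref{long} gives
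$$|y_i|\leq C\rme^{-\lambda_i\tau}(1+\eps)^{k_i}\ \mbox{ if }k_i<\infty,\qquad |y_i|\leq C\rme^{-\lambda_i\tau+C\eps}\ \mbox{ if }k_i=\infty.$$
The map $\rme^{\tau(\DC-\SC)}$ has determinant one on $\fg^+$. Hence the measure of $E$ is at most
$$C(1+\tau)^{np}\prod_{k_i<\infty}\min\{1,\rme^{-\lambda_i\tau}(1+\eps)^{k_i}\}\prod_{k_i=\infty}\min\{1,\rme^{-\lambda_i\tau+C\eps}\}.$$
Dividing the measure of $K_1$ by this number proves the claim.
\end{proof}

The two propositions give our first main result.

\begin{theorem}\label{general}
Let $(K,Q)$ be an admissible pair of an affine system on a connected Lie group, with $\vol(K)>0$ and $Q$ compact.
\begin{itemize}
\item[(i)] There are $c,C>0$ such that, for all $R$ with $\Lambda_0<R<\Lambda$,
$$c(\Lambda-R)\leq\liminf_{\tau\to\infty}\frac{\eps_R(\tau)}{\tau}\leq\limsup_{\tau\to\infty}\frac{\eps_R(\tau)}{\tau}\leq C(\Lambda-R).$$
\item[(ii)] If $0<R<\Lambda_0$, then $\frac1\tau\ln\eps_R(\tau)$ converges to the unique $\gamma>0$ with
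$$\sum_{k_i<\infty}(\lambda_i-k_i\gamma)^+=R.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Proposition \ref{lower} implies $\ln\rinv(\tau,\eps)\geq\Lambda\tau-C\eps-C\ln(2+\tau)$, which gives the lower bound. For the upper bound, let $\Lambda_0<R'<R$. Take $\theta_i=\lambda_i$ when $k_i<\infty$, and choose the other $\theta_i\in[0,\lambda_i]$ so that $\sum_i\theta_i=R'$. Proposition \ref{upper} gives $\eps_R(\tau)\leq C(p+(\Lambda-R')\tau)$ for large $\tau$. Now let $R'$ tend to $R$.

(ii) The function $f(s)=\sum_{k_i<\infty}(\lambda_i-k_is)^+$ is continuous, satisfies $f(0)=\Lambda_0$, and decreases strictly until it reaches zero. So $\gamma$ exists and is unique. If $0<s<\gamma$, Proposition \ref{lower} gives
$$\ln\rinv(\tau,\rme^{s\tau})\geq f(s)\tau-o(\tau)>R\tau$$
for large $\tau$, and hence $\eps_R(\tau)\geq\rme^{s\tau}$. If $s>\gamma$, take $\theta_i=(\lambda_i-k_is)^+$ when $k_i<\infty$ and $\theta_i=0$ otherwise. Their sum is $f(s)<R$, and Proposition \ref{upper} gives $\eps_R(\tau)=O(\rme^{s\tau})$.
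\end{proof}

This settles how far the tolerance in (\ref{dasilva}) can be enlarged.

\begin{corollary}
Under the hypotheses of Theorem \ref{general}, let $\Lambda>0$ and let $\eps(\tau)\geq1$ be any function. The formula
$$\lim_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\eps(\tau))=\Lambda$$
holds if, and only if, $\eps(\tau)=o(\tau)$ in the case $\Lambda_0<\Lambda$, and $\ln\eps(\tau)=o(\tau)$ in the case $\Lambda_0=\Lambda$.
\end{corollary}

\begin{proof}
The upper limit is at most $\Lambda$ by (\ref{dasilva}). So the formula holds exactly when, for each $R<\Lambda$ close to $\Lambda$, we have $\rinv(\tau,\eps(\tau))>\rme^{R\tau}$ for large $\tau$. This inequality follows from $\eps(\tau)<\eps_R(\tau)$ and implies $\eps(\tau)\leq\eps_R(\tau)$. Apply Theorem \ref{general}, and note that $\gamma\to0$ as $R\nearrow\Lambda_0$.
\end{proof}

\begin{remark}
The exponent $\gamma$ depends on the bracket and not only on the spectrum. On the Heisenberg group, let $\DC$ have eigenvalues $1,1,2$, the last one on the center. The degrees are $1,1,2$, so $\gamma=1-R/4$ for $0<R<4$. On $\R^3$ with the same eigenvalues, $\gamma=\max\{(4-R)/3,\,2-R\}$.
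\end{remark}

\section{Semisimple Lie Groups}

In this section $G$ is a noncompact connected semisimple Lie group with finite center. Here $\Lambda_0=0$, and we look for the best constants in Theorem \ref{general}(i).

\subsection{The Cartan Projection}

Let $\fg=\fl\oplus\fp$ be a Cartan decomposition and $L$ the maximal compact subgroup with Lie algebra $\fl$. We use the inner product that equals the Killing form on $\fp$ and its negative on $\fl$, with $\fl\perp\fp$. Let $\fa\subset\fp$ be a maximal abelian subspace, identified with its dual. Let $\fa^+$ be a closed Weyl chamber and $\WC$ the Weyl group. With $m_\alpha$ the multiplicity of the positive root $\alpha$, put
$$\rho=\frac12\sum_{\alpha>0}m_\alpha\alpha,\qquad \sigma(X)=\sum_{\alpha>0}m_\alpha|\alpha(X)|,\qquad \sigma^+(X)=\sum_{\alpha>0}m_\alpha\,\alpha(X)^+.$$
Then $\sigma$ is a $\WC$-invariant norm on $\fa$, it equals $2\rho$ on $\fa^+$, and $\sigma^+=\rho+\sigma/2$.

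The Cartan projection $\kappa:G\to\fa^+$ is defined by $g\in L\rme^{\kappa(g)}L$. It satisfies $\|\kappa(g)\|\leq|g|\leq\|\kappa(g)\|+C$. Harish-Chandra's function $\Xi$ is a positive continuous function on $G$ such that, for some $C$ and $N$,
\begin{gather}
\int_L\Xi(xly)\,dl=\Xi(x)\Xi(y),\label{product}\\
\rme^{-\rho(\kappa(g))}\leq\Xi(g)\leq C(1+\|\kappa(g)\|)^N\rme^{-\rho(\kappa(g))},\label{HC}
\end{gather}
where $dl$ is the Haar probability measure on $L$ (see \cite{GV}, in particular Section 4.6).

All derivations of $\fg$ are inner. So, in matrix notation, $F(g)=Bg+gA$ with $A,B\in\fg$, and $\psi_t(g)=\rme^{-tA}g\rme^{tA}$. The solutions of (\ref{system}) are $\phi(t,g,u)=b_u(t)g\rme^{tA}$, where
\begin{equation}\label{right}
\dot b_u=\Bigl(B+\sum_ju_j(t)X_j\Bigr)b_u,\qquad b_u(0)=e.
\end{equation}
We call (\ref{right}) {\bf controllable} if every element of $G$ equals $b_u(t)$ for some $u\in\UC$ and $t\geq0$. This holds, for example, if the $X_j$ generate $\fg$ and $B+\sum_j\bar u_jX_j=0$ for an interior point $\bar u$ of $\Omega$.

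The hyperbolic part of $A$ in its Jordan decomposition is $\Ad(g_0)H$, with $g_0\in G$ and a unique $H\in\fa^+$. The remaining parts generate a one-parameter group on which $\|\Ad\|$ grows at most polynomially. Since the center is finite,
\begin{equation}\label{jordan}
\rme^{tA}=g_0\rme^{tH}q_t,\qquad |q_t|\leq C\ln(2+t)\quad\mbox{for }t\geq0.
\end{equation}
We have $\Lambda=\sigma(H)$. For $R>0$ define
$$P_R:=\{X\in\fa;\ \sigma(X)\leq R\},\qquad v(R):=\min_{X\in P_R}\|H-X\|.$$
By (\ref{dasilva}), the polytope $P_R$ consists of those choices of $A\in\fa$ for which the entropy is at most $R$. The function $v$ is continuous. Let $X_R$ be the point of $P_R$ nearest to $H$.

Part (a) of the next lemma is a classical inequality of Lidskii type. We include the short argument.

\begin{lemma}\label{convex}
\begin{itemize}
\item[(a)] For $b,y\in G$ we have $\sigma(\kappa(by)-\kappa(y))\leq\sigma(\kappa(b))$.
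\item[(b)] For $X\in\fa$ there is $X'\in\fa^+$ with $\|H-X'\|\leq\|H-X\|$ and $\sigma(X')\leq\sigma^+(X)$.
\item[(c)] Both $X_R$ and $H-X_R$ lie in $\fa^+$. In particular, $X_R$ lies in the convex hull of $\WC H$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $b=\rme^X$ with $X\in\fp$ and, by continuity, that $\kappa(y)$ is regular. By analyticity, $\kappa_s=\kappa(\rme^{sX}y)$ is regular for all but finitely many $s\in[0,1]$. Near the other values we can write $\rme^{sX}y=l_s\rme^{\kappa_s}l'_s$ with smooth $l_s,l'_s\in L$. Differentiating and pairing with $\fa$ shows that $\dot\kappa_s$ is the orthogonal projection of $\Ad(l_s^{-1})X$ to $\fa$. By Kostant's convexity theorem \cite{Kos}, this projection lies in the convex hull of $\WC\kappa(b)$. So $\sigma(\dot\kappa_s)\leq\sigma(\kappa(b))$, and we integrate.

(b) Let $X'$ be the point of $\fa^+$ nearest to $X$. The first inequality holds because $H\in\fa^+$. There is a set $I$ of simple roots such that $X-X'$ lies in the span of $I$ and $\alpha(X')=0$ for $\alpha\in I$. Let $\chi$ be the sum of the $m_\alpha\alpha$ over the positive roots outside the span of $I$. The reflections in the roots of $I$ permute these terms, so $\chi$ is orthogonal to $I$. Hence $\sigma^+(X)\geq\chi(X)=\chi(X')=\sigma(X')$.

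(c) Let $s_\alpha$ be the reflection in a simple root $\alpha$. Since $P_R$ is convex and contains $s_\alpha X_R$, we have $\langle H-X_R,s_\alpha X_R-X_R\rangle\leq0$. This means $\alpha(X_R)\,\alpha(H-X_R)\geq0$. The two factors add up to $\alpha(H)\geq0$, so both are nonnegative. Finally, elements of $\fa^+$ are nonnegative combinations of simple roots, and a point $X\in\fa^+$ lies in the convex hull of $\WC H$ exactly when $H-X$ is such a combination.
\end{proof}

\subsection{Upper Bound}

Let $X\in\fa$ with $\sigma(X)<R$. By Bowen's formula \cite{Bow}, the flow $x\mapsto\rme^{-tX}x\rme^{tX}$ has topological entropy $\sigma(X)$ with respect to $d$. Apply this to the compact set $Kg_0$. For large $\tau$ we obtain $g_1,\dots,g_M\in K$ with $M\leq\rme^{R\tau}$, such that each $g\in K$ has an index $k$ with
\begin{equation}\label{bowen}
|\rme^{-tX}x\rme^{tX}|\leq1\quad\mbox{for all }t\in[0,\tau],\qquad\mbox{where }x=(g_kg_0)^{-1}gg_0.
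\end{equation}

\begin{proposition}\label{ssupper}
For $0<R<\Lambda$ we have $\limsup_{\tau\to\infty}\eps_R(\tau)/\tau\leq2v(R)$. If (\ref{right}) is controllable, this upper limit is at most $v(R)$.
\end{proposition}

\begin{proof}
Fix $0<R'<R$. Since $v$ is continuous, it is enough to prove the bounds with $v(R')$ in place of $v(R)$.

Take $X=X_{R'}$ in (\ref{bowen}). By (\ref{jordan}),
$$\psi_t(g_k^{-1}g)=q_t^{-1}\,\rme^{-t(H-X)}\,(\rme^{-tX}x\rme^{tX})\,\rme^{t(H-X)}\,q_t.$$
For $t\in[0,\tau]$ this element has length at most $2\tau v(R')+O(\ln\tau)$. We use a control that keeps $g_k$ in $Q$, and (\ref{distance}) gives the first bound.

Now assume controllability. Say that $b$ is {\it reached at time $t$} if $b=b_u(t)$ for some $u$. Under concatenation of controls, elements multiply and times add. The set of elements reached by time $t$ is compact, because $\UC$ is weak$^*$ compact. By Baire's theorem, one of these sets has an interior point. The inverse of that point is also reached, so a neighborhood of $e$ is reached in bounded time. It follows that every $b\in G$ is reached at some time not exceeding $C(1+|b|)$.

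By admissibility there are $\bar g\in K$ and $\bar u\in\UC$ with $z_t:=b_{\bar u}(t)\bar g\rme^{tA}\in Q$ for all $t\geq0$. By (\ref{jordan}),
$$\rme^{-tH}=q_tz_t^{-1}\,b_{\bar u}(t)\,\bar gg_0.$$
Each $w\in\WC$ is induced by conjugation with an element of $L$. So $\rme^{-t\,wH}$ is reached at a time between $t$ and $t+C\ln(2+t)$. By Lemma \ref{convex}(c), $X_{R'}$ is a convex combination of the $wH$. Therefore $\rme^{-tX_{R'}}$ is reached at a time $T$ between $t$ and $t+C\ln(2+t)$.

Fix a large $t$ and put $X=(t/T)X_{R'}$. Then $\sigma(X)\leq R'<R$, and $\|H-X\|$ is as close to $v(R')$ as we wish. Repeating the control that reaches $\rme^{-TX}$ at time $T$, we get a periodic control $u^*$ with
$$b_{u^*}(s)=c_s\rme^{-sX},\qquad \sup_{s\geq0}|c_s|<\infty.$$
Take $g_1,\dots,g_M$ as in (\ref{bowen}) for this $X$. Let $u^k$ be a control that first reaches $(g_kg_0)^{-1}$, at a time $s_k$ bounded independently of $k$ and $\tau$, and then follows $u^*$. If $g$ and $k$ are as in (\ref{bowen}) and $0\leq s\leq\tau$, then
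$$\phi(s_k+s,g,u^k)=c_s\,(\rme^{-sX}x\rme^{sX})\,\rme^{s(H-X)}\,\rme^{s_kH}q_{s+s_k}.$$
This element has length at most $\tau\|H-X\|+O(\ln\tau)$. Before time $s_k$ the trajectory stays in a fixed compact set. Hence $\eps_R(\tau)\leq\tau\|H-X\|+O(\ln\tau)$, which gives the second bound.
\end{proof}

\subsection{Lower Bound}

The next proposition compares two demands on a control. To serve many initial states, it must not move $b_u(\tau)$ too far. To keep them near $Q$, it must move $b_u(\tau)$ far enough. The terms $o(1)$ tend to zero as $\tau\to\infty$, uniformly in $\eps$.

\begin{proposition}\label{sslower}
If $\rinv(\tau,\eps)\leq\rme^{R\tau}$, there are $u\in\UC$ and $\mu\in\fa^+$ such that, with $\nu=\kappa(b_u(\tau))/\tau$,
$$\|\mu\|\leq\frac\eps\tau+o(1),\qquad \rho(\nu+H-\mu)\leq R+o(1),\qquad \sigma(H-\mu)\leq2\rho(\nu)+o(1).$$
\end{proposition}

\begin{proof}
Some control $u$ of a minimal spanning set serves a subset of $K$ of measure at least $\vol(K)\rme^{-R\tau}$. Put $b=b_u(\tau)$ and $K'=LKg_0$. Let $\tau\geq2$. By (\ref{jordan}) and the unimodularity of $G$, for a suitable $C$ the compact set
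$$E:=\{g\in K';\ \|\kappa(bg\rme^{\tau H})\|\leq\eps+C\ln\tau\}$$
has measure at least $\vol(K)\rme^{-R\tau}$. Choose $g'\in E$ at which $\rho(\kappa(bg\rme^{\tau H}))$ is largest on $E$, and define $\mu$ by $\tau\mu=\kappa(bg'\rme^{\tau H})$. The first inequality holds by construction.

By Lemma \ref{convex}(a), $\kappa(g\rme^{\tau H})=\tau H+O(1)$ uniformly for $g\in K'$. The same lemma, applied to $b$ and $y=g'\rme^{\tau H}$, gives the third inequality.

On $E$ we have $\Xi(bg\rme^{\tau H})\geq\rme^{-\tau\rho(\mu)}$ by (\ref{HC}). Since $K'$ is invariant under left translation by $L$, formula (\ref{product}) gives
$$\rme^{-\tau\rho(\mu)}\vol(E)\leq\int_{K'}\int_L\Xi(blg\rme^{\tau H})\,dl\,dg=\Xi(b)\int_{K'}\Xi(g\rme^{\tau H})\,dg.$$
The control range is bounded, so $|b|=O(\tau)$. By (\ref{HC}), the right-hand side is at most $C\tau^{2N}\rme^{-\tau\rho(\nu+H)}$. Together with the lower bound for $\vol(E)$, this is the second inequality.
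\end{proof}

We can now prove our second main result.

\begin{theorem}\label{semisimple}
Let $G$ be a noncompact connected semisimple Lie group with finite center, with the metric fixed above. Let $(K,Q)$ be an admissible pair of an affine system on $G$, with $\vol(K)>0$ and $Q$ compact, and let $0<R<\Lambda$.
\begin{itemize}
\item[(i)] We have
$$v(R)\leq\liminf_{\tau\to\infty}\frac{\eps_R(\tau)}{\tau}\leq\limsup_{\tau\to\infty}\frac{\eps_R(\tau)}{\tau}\leq2v(R).$$
\item[(ii)] If (\ref{right}) is controllable, then $\eps_R(\tau)/\tau\to v(R)$. For every drift and all compact sets $K\subset Q$ with $\vol(K)>0$, there are control fields and a control range for which (\ref{right}) is controllable and $(K,Q)$ is admissible.
\item[(iii)] The factor $2$ in (i) cannot be lowered on any such group. More precisely, for $H=\rho$, any $R\in(0,\sigma(\rho))$ and any $\eta>0$, there are a system and a pair as above with $\liminf_{\tau\to\infty}\eps_R(\tau)/\tau\geq2v(R)-\eta$.
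\end{itemize}
\end{theorem}

\begin{proof}
(i) The upper bound is in Proposition \ref{ssupper}. Let $\eps>\eps_R(\tau)$, and take $\mu$ and $\nu$ from Proposition \ref{sslower}. Then
$$\sigma^+(H-\mu)=\rho(H-\mu)+\tfrac12\sigma(H-\mu)\leq\rho(\nu+H-\mu)+o(1)\leq R+o(1).$$
Lemma \ref{convex}(b), applied to $X=H-\mu$, gives $X'$ with $\sigma(X')\leq R+o(1)$ and $\|H-X'\|\leq\|\mu\|\leq\eps/\tau+o(1)$. By the continuity of $v$, we get $\eps/\tau\geq v(R)-o(1)$.

(ii) The limit follows from (i) and Proposition \ref{ssupper}. For the second assertion, let the $X_j$ be a basis of $\fg$ and identify $\R^m$ with $\fg$. Let $\Omega$ be a ball centered at $0$ that contains $-B$ in its interior and contains $-B-\Ad(g)A$ for all $g\in K$. Then (\ref{right}) is controllable, and each point of $K$ is an equilibrium for a constant control.

(iii) Let $A=H=\rho$ and $B=-H$, so that the drift is linear. Let the $X_j$ be an orthonormal basis of $\fg$ and $\Omega$ the ball of radius $\delta$. The set
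$$K=Q=\{g\in G;\ |g|\leq1,\ \|H-\Ad(g)H\|\leq\delta\}$$
is a compact neighborhood of $e$. Each of its points is an equilibrium for the constant control $H-\Ad(g)H$, so the pair is admissible.

Let $\pi$ be the $p$-th exterior power of $\Ad$, where $p=\dim\fg^+$. Then $\|\pi(b)\|\leq\rme^{\sigma(\kappa(b))}$ for all $b\in G$. The operator $d\pi(-H)$ is symmetric. Its largest eigenvalue is $\Lambda$, which is simple and exceeds the others by at least some $a>0$. Let $\xi_0$ be a unit eigenvector for $\Lambda$, and write
$$\pi(b_u(t))\xi_0=s(t)\xi_0+\xi(t),\qquad \xi(t)\perp\xi_0.$$
This vector solves a linear equation whose matrix differs from $d\pi(-H)$ by at most $C\delta$. As long as $s/2\leq\|\xi\|\leq s$, we have almost everywhere
$$\frac{d}{dt}\ln\frac{\|\xi\|}{s}\leq-a+5C\delta.$$
So for small $\delta$ the inequality $\|\xi\|\leq s$ persists for all $t\geq0$. It gives $\dot s\geq(\Lambda-2C\delta)s$. Therefore
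$$2\rho(\kappa(b_u(\tau)))\geq(\Lambda-2C\delta)\tau\qquad\mbox{for every control }u.$$
Since $\rho(H)=\Lambda/2$, the first two inequalities of Proposition \ref{sslower} now give
$$\|\rho\|\,\frac{\eps_R(\tau)}{\tau}\geq\Lambda-R-C\delta-o(1).$$
On the other hand, $\Lambda=2\|\rho\|^2$ and $(R/\Lambda)H\in P_R$, so $v(R)\leq(\Lambda-R)/(2\|\rho\|)$. Hence the lower limit of $\eps_R(\tau)/\tau$ is at least $2v(R)-C\delta/\|\rho\|$. It remains to take $\delta$ small.
\end{proof}

\begin{remark}
In the example of (iii), keep the drift, the control fields and the pair $(K,Q)$, and enlarge $\Omega$ to a ball of radius greater than $\|H\|$. Then (\ref{right}) becomes controllable, and the speed drops from almost $2v(R)$ to $v(R)$. The outer invariance entropy equals $\Lambda$ in both cases.
\end{remark}

\begin{remark}
Balls in $G$ have volume growth rate $2\|\rho\|$, so a comparison of volumes suggests the speed $(\Lambda-R)/(2\|\rho\|)$. The true value can be larger by an arbitrary factor. For $G=\mathrm{SL}(k,\R)$ and $H=\operatorname{diag}(k-1,-1,\dots,-1)$, Lemma \ref{convex}(c) forces $X_R=(R/\Lambda)H$. Hence
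$$v(R)=\sqrt{\frac{k+1}{3}}\;\frac{\Lambda-R}{2\|\rho\|}.$$
\end{remark}

\begin{remark}
The closing remark of \cite{DS15} points out that the left invariant part of the drift affects the entropy. Theorem \ref{semisimple}(ii) says that, for controllable (\ref{right}), letting the state escape at speed $v$ saves exactly as much rate as the best change of $H$ in $\fa$ by a vector of norm at most $v$.

No such description by inner derivations holds on all groups. Let $\fg=\R^2\rtimes\R W$ with $\ad(W)=\operatorname{diag}(1,-1)$ on $\R^2$. Let $\DC$ be the identity on $\R^2$ and zero on $W$. Adding an inner derivation leaves the trace equal to $2=\Lambda$, so it never lowers the entropy. Yet $\Lambda_0=0$, and Theorem \ref{general} gives a finite speed for every $R\in(0,2)$. We have not determined the optimal constants in Theorem \ref{general}(i) outside the setting of this section, nor the precise order of $\eps_R(\tau)$ at the critical rates $\Lambda_0$ and $\Lambda$.
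\end{remark}

\end{document}
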